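# The Price of an Unknown Object Reduction in Multimodal Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response depends on a Euclidean predictor $X$ through $d$ linear indices and on a random object $Z$ through $u$ unknown nonlinear summaries. We ask how accurately the index space can be recovered when the link has smoothness $s>1$ and the dependence between $X$ and $Z$ is restricted only by overlap. We construct an estimator that never fits the summaries, selects $d$ from the data, and is root-$n$ consistent when $d+u<2s$, even if the summaries range over a ball of an infinite-dimensional reproducing kernel Hilbert space. For $d\le 2s$ and $d+u\le 4s$, we prove that the minimax exponent is $\min\{1/2,\,s/(d+u)\}$. When $d+u>2s$, an oracle who knows the summaries attains the strictly larger exponent $(s+1)/(d+u+2)$. The whole of this polynomial loss is already incurred when there are only two candidate reductions of $Z$. The lower bound uses graph homomorphisms to construct priors with prescribed posterior means on trees.

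**Keywords:** multimodal data · partial dimension reduction · minimax rate · oracle property · balancing weights

## 1 Introduction

Clinical and scientific studies often record a curve, an image or a distribution together with ordinary covariates. An analyst would like to find the few combinations of the covariates that matter once the object has been taken into account. The difficulty is that the relevant features of the object are also unknown, and the two modalities are dependent.

Partial dimension reduction treats this problem when the conditioning variable is observed (Chiaromonte et al., 2002; Feng et al., 2013). Soale (2026) formulated it for an object $Z$ in a metric space, combining nonlinear reduction (Lee et al., 2013) with a sequential decomposition (Yin and Hilafu, 2015). That method estimates a summary $T(Z)\in\mathbb R^u$ by a kernel envelope, and then reduces $X\in\mathbb R^p$ by local smoothing (Xia et al., 2002). Its first stage requires $Z$ to be independent of $(X,Y)$ given $T(Z)$, so the summary must also carry all dependence between the modalities. Its bound for the Euclidean subspace is no faster than $n^{-1/(p+u+4)}$. Order determination and sharp rates are left open.

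Without an object, Dalalyan et al. (2008) obtain the rate $n^{-2/\max(4,d)}$, up to logarithms, for $d$ indices and a twice differentiable link. Work on generated covariates gives sufficient conditions for a first stage to be negligible (Mammen et al., 2012). For partially linear models, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) characterize the worst-case risk over learners with given error budgets. For variance estimation under a rough design, Dobriban et al. (2026) and Aronow and Lopatto (2026) show that unusually close pairs of observations improve the rate. Finding such pairs requires knowing the coordinates in which they should be close. To our knowledge, the loss from not knowing those coordinates has not been determined.

We prove three results, writing $D=d+u$. 1) The Euclidean subspace can be estimated at rate $n^{-\min(1/2,\,s/D)}$, with an extra logarithm at $D=2s$, and $d$ can be selected with exponentially small error. No first stage, envelope or smooth design density is needed. 2) If $D>2s$, an oracle who knows $T$ attains $n^{-(s+1)/(D+2)}$ up to a logarithm, whatever the law of $T(Z)$. 3) Our main result is a lower bound. For $d\le 2s<D\le 4s$, the exponent $s/D$ is optimal as soon as there are two suitably different candidates for $T$. Thus no procedure, sequential or otherwise, has the oracle rate there. Enlarging the two candidates to an entire kernel ball costs nothing further in the exponent.

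Section 2 sets out the model and Section 3 the population argument. Section 4 contains the estimator and the theorems, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 A minimax framework for joint reduction

### 2.1 Setup

We observe $n$ independent copies of $(X,Z,Y)$. Here $Y\in[-1,1]$, $X$ lies in the closed unit ball $\mathbb B$ of $\mathbb R^p$, and $Z$ lies in a Polish space $\Omega_Z$. Several objects are covered by taking $\Omega_Z$ to be a product. We write $U$ for the uniform law on $\mathbb B$, $P_{\mathcal S}$ for an orthogonal projection, and $\|\cdot\|$ for the Euclidean or operator norm.

Fix $1\le d<p$, $u\ge1$, $s>1$, $L>0$, $\lambda>0$ and $c_0\in(0,1)$, and put $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H_k(L)$ consists of functions on $\mathbb R^k$ whose derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. Positive constants $c,C$ may depend on these fixed quantities. All bounds are for sufficiently large $n$.

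### 2.2 Sufficient reduction

Let $\mathcal T$ be a known nonempty class of Borel maps $\Omega_Z\to[-1,1]^u$. For measurability, assume that each member is a pointwise limit of a sequence from a fixed countable subclass.

**Assumption 1.** The regression function $m(x,z)=E(Y\mid X=x,Z=z)$ equals $g(B^\top x,T(z))$ for some $g\in\mathcal H_D(L)$, $T\in\mathcal T$ and $B\in\mathbb R^{p\times d}$ with $B^\top B=I_d$.

**Assumption 2.** Given $Z=z$, $X$ has a density $\pi(x\mid z)\ge c_0$ with respect to $U$.

**Assumption 3.** The $d$th largest eigenvalue of $M=E\{\nabla_xm(X,Z)\nabla_xm(X,Z)^\top\}$ is at least $\lambda$.

Let $\mathcal P(\mathcal T)$ be the set of laws satisfying these assumptions. The target is $\mathcal S=\operatorname{span}(B)=\operatorname{span}(M)$, and the minimax risk is
$$
R_n(\mathcal T)=\inf_{\widehat{\mathcal S}}\sup_{P\in\mathcal P(\mathcal T)}E\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|.
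$$
The risk of an oracle who knows $T$ is $R_n(\{T\})$.

**Remark 1.** (a) *Dependence.* The law of $Z$ is arbitrary, and $\pi$ may be discontinuous and depend on all of $z$. Some overlap condition is needed, since deterministic dependence can destroy identifiability (Soale, 2026, Remark 1(c)).

(b) *Transformations of the response.* Soale (2026) uses finitely many bounded transformations of $Y$ and sums their matrices $M$. Our upper bounds cover this case if each statistic below is maximized over the transformations, because one summand always carries a fixed fraction of the signal. Our lower bounds use binary $Y$. They therefore hold under full conditional independence of $Y$ and $(X,Z)$ given $(B^\top X,T(Z))$.

### 2.3 Candidate reductions of $Z$

With independent uniform sign vectors $\sigma_i\in\{-1,1\}^u$, let
$$
\operatorname{Rad}_n(\mathcal T)=\sup_{z_1,\dots,z_n}E\sup_{T\in\mathcal T}\frac1n\sum_{i=1}^n\sigma_i^\top T(z_i).
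$$

**Definition 1.** Two maps $T^{(1)},T^{(2)}$ are *crossed* if the range of $z\mapsto(T^{(1)}(z),T^{(2)}(z))$ has an interior point in $\mathbb R^{2u}$.

A fixed finite class has $\operatorname{Rad}_n=O(n^{-1/2})$. So does the *kernel ball*, whose members have coordinates in the unit ball of the reproducing kernel Hilbert space of a continuous kernel bounded by one. For this class, Cauchy–Schwarz gives $\operatorname{Rad}_n\le un^{-1/2}$.

For example, take the kernel $\exp(-\gamma\|z-z'\|^2)$ on $L^2[0,1]$ and orthonormal elements $z_1,z_2,\dots$. The functions $(2\gamma)^{1/2}\langle z,z_k\rangle e^{-\gamma\|z\|^2}$ lie in the unit ball. Any finite number of them define a map with surjective derivative at zero. Hence this kernel ball contains crossed pairs.

## 3 Balancing approach

For $\omega\in\mathbb R^{p+u}$ with $\|\omega\|\le1$ and $b\in[0,2\pi]$, put
$$
\varphi_{\omega,b}(x,t)=(1-\|x\|^2)\cos\{\omega^\top(x,t)+b\}.
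$$
Let $\Phi$ consist of all functions $\varphi_{\omega,b}(x,T'(z))$ with $T'\in\mathcal T$. Write $\partial_{\mathbf e}=\mathbf e^\top\nabla_x$ for $\mathbf e\in\mathbb R^p$, and define
$$
Q(\mathbf e)=\sup_{\varphi\in\Phi}\Big|E\int m(x,Z)\,\partial_{\mathbf e}\varphi(x,Z)\,U(dx)\Big|.
$$

**Proposition 1.** *There is $c_*>0$ such that, for every $P\in\mathcal P(\mathcal T)$ and every $\mathbf e$,*
$$
c_*\|P_{\mathcal S}\mathbf e\|\le Q(\mathbf e)\le C\|P_{\mathcal S}\mathbf e\|.
$$

A direction orthogonal to $\mathcal S$ gives zero for every candidate $T'$, right or wrong. We can therefore maximize over candidates without selecting one. What remains is to estimate integrals under a law that makes the two modalities independent, and we do this by reweighting the sample.

The criterion builds on average derivatives (Härdle and Stoker, 1989) and their Fourier version (Zhu and Zeng, 2006). The reweighting follows the balancing principle of Kallus (2020), Hirshberg and Wager (2021) and Huling et al. (2024). Extracting a subspace by minimizing a maximum follows Dalalyan et al. (2008).

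## 4 Estimation and theoretical properties

### 4.1 Estimation in finite samples

For $k\le p$, let $\mathcal F_k$ consist of the functions $g(B^\top x,T(z))\,\partial_{\mathbf e}\varphi(x,z)$, where $g\in\mathcal H_{k+u}(L)$, $B^\top B=I_k$, $T\in\mathcal T$, $\varphi\in\Phi$ and $\|\mathbf e\|=1$. Put $\bar F(z)=\int F(x,z)U(dx)$. Choose $\widehat a\in[0,1/c_0]^n$ to minimize
$$
\mathcal I_k(a)=\sup_{F\in\mathcal F_k}\Big|\frac1n\sum_{i=1}^n\{a_iF(X_i,Z_i)-\bar F(Z_i)\}\Big|.
$$
These weights do not use the responses. For a vector $\mathbf e$ and a subspace $V$, set
$$
\widehat Q_k(\mathbf e)=\sup_{\varphi\in\Phi}\Big|\frac1n\sum_{i=1}^n\widehat a_iY_i\,\partial_{\mathbf e}\varphi(X_i,Z_i)\Big|,
\qquad
\widehat J_k(V)=\max_{\mathbf e\perp V,\ \|\mathbf e\|=1}\widehat Q_k(\mathbf e).
$$
The criteria are continuous on compact sets, so minimizers can be chosen measurably.

**Algorithm 1 (Balanced reduction).**

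1. Compute $\widehat J_p$.
2. Let $\widehat d$ be the least $j\in\{1,\dots,p-1\}$ with $\min_{\dim V=j}\widehat J_p(V)\le1/\log n$, or $p-1$ if there is none.
3. Return a minimizer $\widehat{\mathcal S}$ of $\widehat J_{\widehat d}$ over subspaces of dimension $\widehat d$.

### 4.2 Rates without a first stage

Let $\varrho_n(k)$ equal $n^{-1/2}$ if $k<2s$, $n^{-1/2}\log n$ if $k=2s$, and $n^{-s/k}$ if $k>2s$.

**Theorem 1.** *Suppose $\operatorname{Rad}_n(\mathcal T)\log n\to0$. Uniformly over $\mathcal P(\mathcal T)$,*
$$
P(\widehat d\ne d)\le3e^{-cn/\log^2n},
\qquad
E\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le C\{\varrho_n(D)+\operatorname{Rad}_n(\mathcal T)\}.
$$

### 4.3 The oracle benchmark

**Theorem 2.** *Let $D>2s$. Suppose a known Borel map $\widetilde T:\Omega_Z\to[-1,1]^u$ satisfies $\sup_z\|T(z)-\widetilde T(z)\|\le\varepsilon$ for all $T\in\mathcal T$. Then*
$$
R_n(\mathcal T)\le C\big\{n^{-(s+1)/(D+2)}(\log n)^{1/2}+\varepsilon\big\}.
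$$

The oracle corresponds to $\varepsilon=0$. The error of an independently fitted first stage enters without the inverse powers of a bandwidth that appear in Soale (2026). The proof adapts the two-scale contrasts of Dobriban et al. (2026) and Aronow and Lopatto (2026) to subspaces and to summaries with possibly singular laws.

### 4.4 The price of an unknown reduction

From now on, $\lambda\le\lambda_0$, where $\lambda_0>0$ is the constant specified in Appendix A.3. An upper limit on $\lambda$ is needed for the model to be nonempty.

**Theorem 3.** *For every $\mathcal T$, $R_n(\mathcal T)\ge cn^{-1/2}$. If $\mathcal T$ contains a crossed pair, then*
$$
R_n(\mathcal T)\ge n^{-\alpha-o(1)},
\qquad
\alpha=\max\Big\{\frac sD,\ \frac{2s}{D+4s},\ \frac{2s}{d+2u+2s}\Big\}.
$$
*Both bounds hold in the submodel where $Y$ is binary and $c_0\le\pi\le1/c_0$.*

Here $c_0$ may be arbitrarily close to one, so the dependence may be arbitrarily weak. Combining the three theorems gives the main conclusion.

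**Theorem 4 (Minimax exponent).** *Suppose $\mathcal T$ contains a crossed pair and $\operatorname{Rad}_n(\mathcal T)=O(n^{-1/2})$.*

*(a) $R_n(\mathcal T)=n^{-1/2+o(1)}$ if and only if $D\le2s$. If $D<2s$, then $R_n(\mathcal T)\asymp n^{-1/2}$.*

*(b) If $d\le2s<D\le4s$, then*
$$
R_n(\mathcal T)=n^{-s/D+o(1)},
\qquad
\frac{R_n(\mathcal T)}{\sup_{T\in\mathcal T}R_n(\{T\})}\ge n^{\frac{D-2s}{D(D+2)}-o(1)}.
$$

The theorem applies equally to a single crossed pair and to the Gaussian kernel ball of Section 2.3. Table 1 gives the exponents for $s=2$, the smoothness assumed by Soale (2026).

*Table 1. Exponents for $s=2$ and $d\le4$.*

| $d+u$ | $\le4$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $T$ unknown (minimax) | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |
| $T$ known (attained) | 1/2 | 3/7 | 3/8 | 1/3 | 3/10 |

**Remark 2.** To see the mechanism, arrange objects in a table so that $T^{(1)}$ reads the row and $T^{(2)}$ the column. Each observation is an edge between a row and a column. Just below the resolution $n^{-1/D}$, most observations with similar indices form small trees. On a tree, any function of the edges is a row effect minus a column effect, so these effects can absorb a tilt of $B$. The obstacle is that they depend on the realized sample, whereas the link must be fixed beforehand. Lemma 4 removes this obstacle by realizing them as posterior means.

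Even a first stage with polynomially small uniform error need not help.

**Proposition 2.** *Let $d\le2s<D\le4s$. Suppose $\mathcal T$ is convex and contains maps $\widetilde T,T^{(1)},T^{(2)}$ whose joint range has an interior point in $\mathbb R^{3u}$. Let $\mathcal T_n$ consist of the members within uniform distance $n^{-(2s-d)/(uD)}$ of $\widetilde T$. Then $R_n(\mathcal T_n)\ge n^{-s/D-o(1)}$.*

## 5 Conclusion

The Euclidean part of a multimodal reduction can be estimated without first reducing the object. Below the threshold $d+u=2s$, this gives the parametric rate. Above it, in the range of Theorem 4(b), the same estimator has the optimal exponent and the oracle rate is unattainable.

The results have limits. When $d>2s$ or $d+u>4s$, our upper and lower exponents differ, and the minimax exponent remains open. We do not determine the $n^{o(1)}$ factor or claim efficient computation. Overlap is assumed on a known ball. In the least favourable laws the effect of $Z$ on $Y$ is small, so a condition on the strength of that effect might permit faster rates.

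## Appendix A: Proofs

Auxiliary notation is local to each subsection.

### A.1 Proofs for the balanced estimator

**Proof of Proposition 1.** Each $\varphi$ vanishes on the boundary of $\mathbb B$. Integration by parts gives $Q(\mathbf e)=\sup_\varphi|E\int\varphi\,\partial_{\mathbf e}m\,dU|$. Hence $Q(\mathbf e)=Q(P_{\mathcal S}\mathbf e)\le C\|P_{\mathcal S}\mathbf e\|$.

Now let $\mathbf e\in\mathcal S$ be a unit vector. Put $f(x,t)=\partial_{\mathbf e}\{g(B^\top x,t)\}$ and let $\mu$ be the law of $(X,T(Z))$. Then $\int f^2d\mu\ge\lambda$. Since $s>1$, the Arzelà–Ascoli theorem places $f$ in a fixed compact set $\mathcal K\subset C(\mathbb B\times[-1,1]^u)$.

The pairs $(f,\mu)$ with $f\in\mathcal K$, $\mu$ a probability measure and $\int f^2d\mu\ge\lambda$ form a compact set under uniform and weak convergence. Writing $\mu_2$ for the $t$-marginal, the functional
$$
\sup_{\omega,b}\Big|\iint f\varphi_{\omega,b}\,dU\,d\mu_2\Big|
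$$
is lower semicontinuous on this set.

Suppose it vanishes at some pair. The Fourier transform of the compactly supported signed measure $(1-\|x\|^2)f\,dU\,d\mu_2$ then vanishes on a ball, and by analyticity everywhere. By continuity, $f=0$ on $\mathbb B\times\operatorname{supp}\mu_2$, which contradicts $\int f^2d\mu\ge\lambda$. The functional therefore has a positive minimum $c_*$. Taking $T'=T$ gives $Q(\mathbf e)\ge c_*$. ∎

**Lemma 1.** *For any points $(x_i,z_i)$ and independent uniform signs $\sigma_i$,*
$$
E\sup_{F\in\mathcal F_k}\Big|\frac1n\sum_i\sigma_iF(x_i,z_i)\Big|\le C\{\varrho_n(k+u)+\operatorname{Rad}_n(\mathcal T)\}.
$$

**Proof.** Write $F=(g\Psi)(w)$, where $w=(B^\top x,T(z),x,T'(z),\mathbf e,\omega,b)$. Here $g$ acts on the first two blocks, and $\Psi$ is a fixed smooth function of the others. The vector-valued maps $w$ have bounded range and Rademacher complexity at most $C\bar r$, where $\bar r=n^{-1/2}+\operatorname{Rad}_n(\mathcal T)$.

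We use the inequality of Maurer (2016): for an $A'$-Lipschitz function $f$,
$$
E\sup_w\sum_i\sigma_if(w_i)\le\sqrt2A'\,E\sup_w\sum_{i,j}\sigma_{ij}w_{ij}.
$$
Suppose $\gamma$ is bounded by $A$ and is $A'$-Lipschitz on $[-1,1]^{k+u}$. For either sign, $\sup_w\pm n^{-1}\sum_i\sigma_i(\gamma\Psi)(w_i)$ then has mean at most $C(A+A')\bar r$. By bounded differences, it is sub-Gaussian about its mean with variance proxy $CA^2/n$. The expected maximum over $N$ such functions and both signs is thus at most
$$
C(A+A')\bar r+CA\{\log(2N)/n\}^{1/2}. \tag{1}
$$

On this cube, the Hölder ball has a $2^{-js}$-net in the supremum norm with log-cardinality at most $C2^{j(k+u)}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take the nets inside the ball, let $g_j$ be the approximation to $g$, and put $g_{-1}=0$.

The increment $g_j-g_{j-1}$ is bounded by $C2^{-js}$ and has gradient bounded by $C2^{-j(s-1)}$. For the gradient bound, compare the increment with its Taylor polynomial on a subcube of side $2^{-j}$ and use equivalence of norms for polynomials.

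Apply (1) to the increments up to level $J$, where $2^J\asymp n^{1/(k+u)}$. The required expectation is at most
$$
C\sum_{j\le J}\big\{2^{-j(s-1)}\bar r+n^{-1/2}2^{j\{(k+u)/2-s\}}\big\}+C2^{-Js}\le C\{\bar r+\varrho_n(k+u)\}.\qquad∎
$$

**Proof of Theorem 1.** Let $k\in\{d,p\}$ and $\Delta_k=\sup_{\|\mathbf e\|=1}|\widehat Q_k(\mathbf e)-Q(\mathbf e)|$. In both cases $m\,\partial_{\mathbf e}\varphi\in\mathcal F_k$. The weights $a_i^\circ=1/\pi(X_i\mid Z_i)$ are feasible, so
$$
\Delta_k\le\sup_{\mathbf e,\varphi}\Big|\frac1n\sum_i\widehat a_i\{Y_i-m(X_i,Z_i)\}\partial_{\mathbf e}\varphi(X_i,Z_i)\Big|+\mathcal I_k(a^\circ)+\sup_{F\in\mathcal F_k}\Big|\frac1n\sum_i\bar F(Z_i)-E\bar F(Z)\Big|.
$$

Each term is a supremum of averages of bounded, independent, centred variables. For the first, this holds conditionally on the predictors. For the second, it follows from $E\{a_i^\circ F(X_i,Z_i)\mid Z_i\}=\bar F(Z_i)$.

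Symmetrize each term. Remove the bounded multipliers in the first two by contraction, noting that $L\,\partial_{\mathbf e}\varphi\in\mathcal F_k$. In the third, move the integrals outside the supremum by Jensen's inequality. Lemma 1 then bounds all three expectations, and bounded differences gives
$$
P\big[\Delta_k>C\{\varrho_n(k+u)+\operatorname{Rad}_n(\mathcal T)\}+t\big]\le3e^{-cnt^2}. \tag{2}
$$

By Proposition 1, $\widehat J_k(\mathcal S)\le\Delta_k$. If $\dim V<d$, then $V^\perp$ contains a unit vector of $\mathcal S$, so $\widehat J_p(V)\ge c_*-\Delta_p$. For large $n$, we therefore have $\widehat d=d$ whenever $\Delta_p\le1/\log n$. The first assertion follows from (2).

On $\{\widehat d=d\}$, every unit vector $\mathbf e\perp\widehat{\mathcal S}$ satisfies
$$
c_*\|P_{\mathcal S}\mathbf e\|\le\widehat J_d(\widehat{\mathcal S})+\Delta_d\le2\Delta_d.
$$
The dimensions agree, so $\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\le2\Delta_d/c_*$. The loss is always at most one, and integrating (2) completes the proof. ∎

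### A.2 Proofs for the oracle benchmark

Let $\Pi(x)\in\mathbb R^q$ list the monomials of degree at most $\ell$ in $D$ variables.

**Lemma 2.** *Let $x_1,\dots,x_{2q},x,x'$ be independent draws from any law $\mu$ on $[0,1]^D$, and let $0<\rho\le1$. With probability at least $c\rho^D$,*
$$
\|x-x'\|_\infty\le\rho
\quad\text{and}\quad
\Pi(x)-\Pi(x')=\sum_{j=1}^{2q}l_j\Pi(x_j)\ \text{ for some }|l_j|\le\rho.
$$

**Proof.** Let $A$ be the set of points $x$ for which $\Pi(x)$ is a combination, with coefficients in $[-1,1]$, of a linearly independent subfamily of $\Pi(x_1),\dots,\Pi(x_{2q})$.

Among any $2q+1$ vectors in $\mathbb R^q$, choose a basis of their span with maximal volume. By Cramer's rule, the remaining vectors have coefficients in $[-1,1]$, and there are at least $q+1$ of them. Exchangeability gives $E\mu(A)\ge1/2$.

Condition on $x_1,\dots,x_{2q}$. For each independent subfamily, a left inverse expresses the coefficients as polynomials in $x$ of degree at most $\ell$. Partition $A$ according to the first subfamily that works, and the intervals $[k\rho,(k+1)\rho)$ containing each coefficient and each coordinate.

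These intervals are determined by the signs of $O(1/\rho)$ polynomials. Any $N$ polynomials of bounded degree in $D$ variables have $O(N^D)$ sign patterns, zeros included (Pollack and Roy, 1993). Thus there are at most $C\rho^{-D}$ parts.

Two points in the same part have the required properties. By Cauchy–Schwarz and Jensen's inequality, $x$ and $x'$ share a part with probability at least $c\rho^DE\{\mu(A)^2\}\ge c\rho^D/4$. ∎

*Local notation.* Put $\delta_n=n^{-(s+1)/(D+2)}$. Let $O=(O_1,O_2)$ be an orthogonal matrix, with $O_1$ having $d$ columns. Use the coordinates $v=O_1^\top x$, $\xi=O_2^\top x$ and $t=\widetilde T(z)$.

A *box* is a half-open cube of the grid of side $r$ in $(v,\xi,t)$ that meets $[-1,1]^{p+u}$. It is *heavy* if its $(v,\xi)$-part lies in $\mathbb B$ and its $t$-part has probability at least $c_1r^u$. The small constants $c_1$ and $r$ are fixed below.

For a box with centre $(v_0,\xi_0,t_0)$, call vectors $w_1,\dots,w_n\in\mathbb R^{p-d}$ *admissible* if they vanish for observations outside the box and satisfy
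$$
\sum_i\|w_i\|\le C_1,\qquad
\sum_i\|w_i\|^2\le C_2\delta_n^2,\qquad
\sup_{f\in\mathcal H_D(1)}\Big\|\sum_iw_if(v_i,t_i)\Big\|\le C_2\delta_n, \tag{3}
$$
$$
\Big\|r^{-1}\sum_iw_i(\xi_i-\xi_0)^\top-I\Big\|\le\frac12. \tag{4}
$$
Here $C_1=12(q+1)\sqrt p$ does not depend on $r$.

**Lemma 3.** *For $C_2$ large enough, a given heavy box has admissible vectors with probability at least $1-Ce^{-c/\delta_n^2}$. The constants may depend on $r$ and $c_1$.*

**Proof.** By Assumption 2, the law of $(X,\widetilde T(Z))$ dominates $c_0\,U\otimes P_{\widetilde T(Z)}$. It is therefore a mixture in which one component, of weight at least $c$, is this product law conditioned on the box. Mark the observations drawn from that component. For these, $\xi_i$ is uniform on a cube and independent of $(v_i,t_i)$. Except with probability $e^{-cn}$, their number $n'$ is at least $cn$.

Divide the $(v,t)$-part of the box into at most $n'/(4q+4)$ congruent cells of side $h\le Cn^{-1/D}$. Conditionally on cell memberships, form at least $cn$ disjoint groups of $2q+2$ marked observations, each group within one cell.

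Apply Lemma 2 to each rescaled group, with $\rho=n^{s/D}\delta_n$. We have $\rho\le1$ because $D>2s$, and $n\rho^D=\delta_n^{-2}$. By Chernoff's inequality, the number $N$ of successful groups is at least $c\delta_n^{-2}$, except with probability $e^{-c/\delta_n^2}$.

In a successful group, let $(b_i)$ be the vector $(-l_1,\dots,-l_{2q},1,-1)$ scaled to unit length. It annihilates polynomials of degree at most $\ell$. On the rescaled cell, the Taylor remainder of $f\in\mathcal H_D(1)$ and its gradient are bounded by $Ch^s$. Hence
$$
\Big|\sum_ib_if(v_i,t_i)\Big|\le C\rho h^s\le C\delta_n.
$$

For this group put $\zeta=r^{-1}\sum_ib_i(\xi_i-\xi_0)$ and $w_i=12b_i\zeta/N$. Set $w_i=0$ outside successful groups. Since $\|\zeta\|\le\sqrt p\sum_i|b_i|/2$, the bounds (3) hold.

Given the marks and all $(v_i,t_i)$, the vectors $\zeta$ are independent and bounded, with $E\zeta\zeta^\top=I/12$. The matrix inside the norm in (4) is $12N^{-1}\sum\zeta\zeta^\top-I$. Hoeffding's inequality gives (4) except with probability $Ce^{-cN}$. ∎

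**Proof of Theorem 2.** We may assume that $\varepsilon$ is below a small constant, since the loss is at most one.

Take a $1/n$-net of the orthogonal group with at most $n^C$ members. For each member $O$ and each box, choose admissible vectors using only the predictors, or zeros if none exist. Put
$$
\Gamma(O)=\max_{\text{boxes}}\Big\|\sum_iw_iY_i\Big\|.
$$
The estimator is $\operatorname{span}(O_1)$ for a minimizer of $\Gamma$.

Fix $O$. Its loss is $\vartheta=\|B^\top O_2\|$. Let $\gamma(x,t)=O_2^\top\nabla_x\{g(B^\top x,t)\}$ and $s_1=\min(s-1,1)$. The function $\gamma$ is bounded by $C\vartheta$ and is $s_1$-Hölder with constant $C\vartheta$. Also,
$$
E\|\gamma(X,T(Z))\|^2=\operatorname{tr}(O_2^\top MO_2)\ge\lambda\vartheta^2.
$$
For small $\varepsilon$, this gives $E\|\gamma(X,\widetilde T(Z))\|^2\ge\lambda\vartheta^2/2$.

The $t$-parts of probability below $c_1r^u$ have total probability at most $4^uc_1$. Fix $c_1$ so that they contribute at most $\lambda\vartheta^2/4$. Then $\|\gamma(x,t)\|\ge\sqrt\lambda\,\vartheta/2$ for some $x\in\mathbb B$ and some $t$ outside these parts. A grid cube inside $\mathbb B$ lies within $Cr$ of $x$. So, for small $r$, the value $\gamma_0$ of $\gamma$ at the centre of some heavy box satisfies
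$$
\|\gamma_0\|\ge\sqrt\lambda\,\vartheta/4. \tag{5}
$$

In any box, the function $f(v,t)=g(B^\top(O_1v+O_2\xi_0),t)$ belongs to $\mathcal H_D(C)$. For observations in that box,
$$
m(X_i,Z_i)=f(v_i,t_i)+(\xi_i-\xi_0)^\top\gamma_0+O(\vartheta r^{1+s_1}+\varepsilon),
$$
with a constant independent of $r$. For admissible vectors, (3) and (4) give
$$
\tfrac r2\|\gamma_0\|-CC_1\vartheta r^{1+s_1}-C'(\delta_n+\varepsilon)
\le\Big\|\sum_iw_im(X_i,Z_i)\Big\|
\le C'(\vartheta+\delta_n+\varepsilon),
$$
where only $C'$ depends on $r$. Fix $r$ so small that $CC_1r^{s_1}\le\sqrt\lambda/16$.

Now use Lemma 3, Hoeffding's inequality conditionally on the predictors, and a union bound over the net. With probability at least $1-1/n$, every heavy box has admissible vectors, and every sum $\sum_iw_i\{Y_i-m(X_i,Z_i)\}$ has norm at most $C\delta_n\sqrt{\log n}$. Put $\eta=\delta_n\sqrt{\log n}+\varepsilon$. On this event, (5) yields
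$$
c\vartheta-C\eta\le\Gamma(O)\le C\vartheta+C\eta
$$
throughout the net. Some member has $\vartheta\le1/n$, so the minimizer has $\vartheta\le C\eta$. ∎

### A.3 Proofs for the lower bound

Let $\mathcal A$ be a finite set of labels, and let $W_\xi(a,a')$, for $|\xi|\le1$, be symmetric matrices with positive entries. Consider a tree $H$ with marks $\boldsymbol\xi=(\xi_e)$ on its edges. Write $E_{H,\boldsymbol\xi}$ for expectation over a random labelling $(a_j)$ of its vertices, with probabilities proportional to
$$
\prod_{e=\{j,k\}}W_{\xi_e}(a_j,a_k).
$$
A family of functions $\phi_{H,o}(\boldsymbol\xi)$, indexed by trees with root $o$, is *invariant* if isomorphisms of rooted marked trees preserve its values.

**Lemma 4 (Prescribing posterior means).** *Fix an integer $K\ge1$ and $\delta\in(0,1)$. There are $\mathcal A$ and $W_\xi$, polynomial in $\xi$ with entries in $[1-\delta,1+\delta]$, with the following property. For every invariant family of smooth functions on rooted trees with between $1$ and $K$ edges, there is $G:\mathcal A\to\mathbb R$ such that, for all these trees and all $\|\boldsymbol\xi\|_\infty\le1$,*
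$$
|E_{H,\boldsymbol\xi}G(a_o)-\phi_{H,o}(\boldsymbol\xi)|\le C\max_{H',o'}\|\phi_{H',o'}\|_{C^{K+1}}\,\|\boldsymbol\xi\|_\infty^{K+1}.
$$
*Each $G(a)$ is a fixed linear combination of the derivatives of the $\phi_{H,o}$ at zero of order at most $K$.*

The first part of the proof is a rooted, coloured form of the classical independence of homomorphism counts (Erdős et al., 1979).

**Proof.** List the isomorphism classes $F_1,\dots,F_N$ of rooted trees with between $1$ and $K$ edges and edge colours $k_e\in\{0,\dots,K\}$. For an array $\mathbf W=(W^0,\dots,W^K)$ of symmetric matrices, define
$$
\hom_a(F;\mathbf W)=\sum_{\text{labellings with }a_o=a}\ \prod_{e=\{j,j'\}}W^{k_e}(a_j,a_{j'}).
$$

First use the labels $1,\dots,K+1$ and regard the matrix entries as indeterminates. An injective labelling of $F_i$ with root label $1$ produces a monomial involving one more label than its degree. Any labelled tree that produces this monomial has the same number of edges, and so is also labelled injectively. If its root has label $1$, it is isomorphic to $F_i$. Each polynomial $\hom_1(F_i;\cdot)$ thus has a monomial absent from the others, and these polynomials are linearly independent.

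It follows that there are arrays $\mathbf W_1,\dots,\mathbf W_N$ for which $(\hom_1(F_i;\mathbf W_l))_{i,l}$ is nonsingular. Take $\mathcal A=\{1,\dots,N\}\times\{1,\dots,K+1\}$ and consider
$$
\det\big(\hom_{(l,1)}(F_i;\mathbf W)\big)_{i,l}.
$$
Since trees are connected, this polynomial is nonzero at the block-diagonal array with blocks $\mathbf W_l$. It is therefore nonzero at some array arbitrarily close to $W^0\equiv1$, $W^1=\dots=W^K=0$. Fix such an array, close enough that $W_\xi=\sum_k\xi^kW^k$ has entries in $[1-\delta,1+\delta]$. The linear map
$$
G\mapsto\Big(\sum_aG(a)\hom_a(F_i;\mathbf W)\Big)_{i\le N} \tag{6}
$$
is then onto. Fix a right inverse.

Let $S_H(\boldsymbol\xi)$ be the normalizing sum in $E_{H,\boldsymbol\xi}$. Expanding the product over edges gives
$$
S_H(\boldsymbol\xi)\,E_{H,\boldsymbol\xi}G(a_o)=\sum_{\mathbf k}\boldsymbol\xi^{\mathbf k}\sum_aG(a)\hom_a((H,o,\mathbf k);\mathbf W).
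$$
By invariance, the Taylor coefficient of $\boldsymbol\xi^{\mathbf k}$ in $S_H\phi_{H,o}$ depends only on the isomorphism class of $(H,o,\mathbf k)$. Use the right inverse of (6) to match these coefficients when $\sum_ek_e\le K$, and prescribe zero for the other colourings. Taylor's theorem finishes the proof, because $S_H$ is bounded away from zero. ∎

**Proof of Theorem 3.** We construct two priors, one for each member of the crossed pair. Products of local densities, reweighting to cancel their normalization, and a decomposition into clusters are also used by Aronow and Lopatto (2026). The row–column structure and its treatment through Lemma 4 are the new ingredients.

*Step 1: the base model.* Throughout, $Y\in\{-1,1\}$ and $v=(x_1,\dots,x_d)$, and $\mathbf e_1$ is the first coordinate vector of $\mathbb R^d$. Choose $\beta>0$ and a smooth compactly supported $g_0\in\mathcal H_d(L/2)$ with $|g_0|\le1/4$ and
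$$
g_0(v)=\beta(v_1+v_2^2+\dots+v_d^2)\qquad(\|v\|\le2).
$$
Under $U$, the expected outer product of $\nabla g_0$ is $\beta^2\operatorname{diag}\{1,4/(p+2),\dots,4/(p+2)\}$. Put $\lambda_0=2c_0\beta^2/(p+2)$. Under Assumption 2, Assumption 3 then holds whenever $\nabla_xm$ is uniformly close enough to $\nabla_x\{g_0(v)\}$.

The index spaces of $v$ and $v+\theta x_{d+1}\mathbf e_1$ are at distance $\theta/(1+\theta^2)^{1/2}$. Take $Z$ constant, $X\sim U$ and $\theta=n^{-1/2}$. The regression functions $g_0(v)$ and $g_0(v+\theta x_{d+1}\mathbf e_1)$ give samples with bounded Kullback–Leibler divergence. Le Cam's two-point bound yields $R_n(\mathcal T)\ge cn^{-1/2}$.

For the second bound, fix an arbitrary integer $K\ge2$. Constants may now depend on $K$ and on the crossed pair. Set
$$
\eta=n^{-2/K},\qquad h=\eta\,n^{-\alpha/s},\qquad \tau=\eta h^{s-1},\qquad \theta=\eta\tau h=\eta^2h^s.
$$
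By the definition of $\alpha$,
$$
nh^D\le\eta,\qquad n^2h^{D+4s}\le\eta,\qquad n^2h^{d+2u+2s}\le\eta. \tag{7}
$$
Apply Lemma 4 with $\delta$ so small that $\{(1-\delta)/(1+\delta)\}^{4^d}\ge c_0$.

*Step 2: absorbing a tilt on a tree.* Choose $\psi\in C_c^\infty((-1,1)^d)$ with $\sum_{\nu\in\mathbb Z^d}\psi(w-\nu)=1$. Consider a marked tree with at most $K$ edges, whose two vertex classes are called rows and columns. We seek a function at each vertex such that
$$
\phi_j(w)-\phi_k(w+\tau\xi_e\mathbf e_1)=\tau\xi_e\psi(w)\qquad(w\in\mathbb R^d) \tag{8}
$$
for every edge $e$ joining row $j$ to column $k$.

Setting the function at one vertex to zero determines a unique solution, by propagation along the tree. Average these solutions over the choice of that vertex. The result still satisfies (8), and it is invariant under isomorphisms that preserve rows, columns and marks. Each function is an average of sums of at most $K$ terms
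$$
\pm\tau\xi_e\,\psi(w+\tau l(\boldsymbol\xi)\mathbf e_1),
$$
where $l$ is a linear form with coefficients in $\{0,\pm1\}$.

For fixed $w$, the value at the root gives two invariant families, according as the root is declared a row or a column. Lemma 4 supplies corresponding functions $G_1(a;w)$ and $G_2(a;w)$. By its last assertion, these are linear combinations of $\psi,\partial_1\psi,\dots,\partial_1^{K-1}\psi$ with coefficients $O(\tau)$. In particular, they are supported in $(-1,1)^d$. If all marks are at most $\eta$ in absolute value, then (8) gives, uniformly in $w$,
$$
\big|E_{H,\boldsymbol\xi}\{G_1(a_j;w)-G_2(a_k;w+\tau\xi_e\mathbf e_1)\}-\tau\xi_e\psi(w)\big|\le C\eta^{K+1}. \tag{9}
$$

*Step 3: the two families of laws.* The joint range of the crossed pair contains a product of two cubes. Choose $J\asymp h^{-u}$ points $t_j^{(1)}$ in the first cube and $J$ points $t_k^{(2)}$ in the second, each set being $h$-separated. Choose objects $z_{jk}$ with
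$$
T^{(1)}(z_{jk})=t_j^{(1)},\qquad T^{(2)}(z_{jk})=t_k^{(2)}.
$$

For $x\in\mathbb B$, put $\xi=\eta x_{d+1}$ and $w_\nu=v/h-\nu$. *Tile* $\nu$ is the set of $x$ with $w_\nu\in[-2,2)^d$. There are $O(h^{-d})$ nonempty tiles, and each point lies in $4^d$ of them. For each nonempty tile, give every row a label $a_{\nu j}\in\mathcal A$ and every column a label $b_{\nu k}\in\mathcal A$.

Given the labels, let the density of $(X,Z)$, relative to $U$ times the uniform law on $\{z_{jk}\}$, be proportional to
$$
\Lambda(x,z_{jk})=\prod_{\nu:\ x\in\text{tile }\nu}W_\xi(a_{\nu j},b_{\nu k}).
$$
Both this density and the conditional density $\pi$ lie in $[c_0,1/c_0]$. Define
$$
\begin{aligned}
m^{(1)}(x,z_{jk})&=g_0(v)+\beta h\sum_\nu G_1(a_{\nu j};w_\nu),\\
m^{(2)}(x,z_{jk})&=g_0(v+h\tau\xi\mathbf e_1)+\beta h\sum_\nu G_2(b_{\nu k};w_\nu+\tau\xi\mathbf e_1).
\end{aligned}
$$
Only tiles containing $x$ contribute to these sums.

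To check Assumption 1, take a smooth $\chi$ on $\mathbb R^u$, supported in the ball of radius $1/2$, with $\chi(0)=1$. Then $m^{(1)}$ is obtained by evaluating
$$
g_0(v)+\beta h\sum_{\nu,j}G_1(a_{\nu j};v/h-\nu)\,\chi\{(t-t_j^{(1)})/h\}
$$
at $t=T^{(1)}(z)$. The summands have bounded overlap, so the perturbation has Hölder norm $O(h^{1-s}\tau)=O(\eta)$.

In the same way, $m^{(2)}$ is a function of $(v+\theta x_{d+1}\mathbf e_1,T^{(2)}(z))$. Normalizing its first index changes the Hölder bound by a factor $1+o(1)$. Both gradients converge uniformly to that of $g_0(v)$. Thus, for large $n$ and every labelling, both laws belong to $\mathcal P(\mathcal T)$. They also satisfy $|m^{(\iota)}|\le1/2$ and $|m^{(\iota)}-g_0(v)|\le Ch^s$ for $\iota=1,2$.

Since $g_0$ is linear in $v_1$ on the relevant set and $\sum_\nu\psi(w_\nu)=1$,
$$
m^{(1)}-m^{(2)}=\beta h\sum_\nu\big\{G_1(a_{\nu j};w_\nu)-G_2(b_{\nu k};w_\nu+\tau\xi\mathbf e_1)-\tau\xi\psi(w_\nu)\big\}. \tag{10}
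$$

*Step 4: the posterior given the predictors.* Under both hypotheses, give each labelling prior probability proportional to $(\int\Lambda)^n$. The predictors then have the same law under both mixtures. Given the predictors, the labels have probabilities proportional to $\prod_i\Lambda(X_i,Z_i)$.

Form a bipartite multigraph whose vertices are the pairs (tile, row) and (tile, column). An observation with $Z_i=z_{jk}$ contributes, in each tile containing $X_i$, an edge from row $j$ to column $k$ with mark $\eta X_{i,d+1}$. The posterior factorizes over the components of this graph. On a tree component with at most $K$ edges, it is exactly the law in Lemma 4.

Call two observations adjacent if they have edges with a common vertex, and call the resulting connected classes *clusters*. The edges of a graph component come from distinct observations in one cluster. Each $m_i^{(\iota)}=m^{(\iota)}(X_i,Z_i)$ uses only the labels at the ends of the edges of observation $i$. Therefore, under either mixture, the responses in different clusters are independent given the predictors.

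Let $\bar m_i^{(\iota)}$ be the posterior mean of $m_i^{(\iota)}$. Suppose the cluster of $i$ has at most $K$ observations and its edges contain no cycle, a double edge counting as a cycle. Then (9) and (10) give
$$
|\bar m_i^{(1)}-\bar m_i^{(2)}|\le C\eta^{K+1}. \tag{11}
$$
In every case this difference is at most $Ch^s$.

*Step 5: counting clusters.* Given any labelling, the observations are independent with density at most $1/c_0$. An observation is adjacent to a given one with probability at most $Ch^d/J\le Ch^D$.

A cluster with more than $K$ observations contains a tree of adjacencies on $K+1$ observations. By (7), such a cluster exists with probability at most $Cn(nh^D)^K\le C/n$. The number $N_1$ of clusters with at least two observations satisfies
$$
EN_1\le Cn^2h^D. \tag{12}
$$

An observation falls in a specified tile, row and column with probability at most $Ch^dJ^{-2}$. The expected number of cycles through $l$ rows and $l$ columns is therefore at most
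$$
Ch^{-d}J^{2l}(nh^dJ^{-2})^{2l}\le Ch^{-d}(nh^D)^{2l}.
$$
Hence the number $N_2$ of cycles of length at most $K$ satisfies
$$
EN_2\le Ch^{-d}(nh^D)^2=Cn^2h^{d+2u}. \tag{13}
$$

*Step 6: comparing the mixtures.* Condition on predictors for which all clusters have at most $K$ observations. Under mixture $\iota$, a cluster $I$ has response vector $(y_i)\in\{-1,1\}^I$ with probability
$$
2^{-|I|}E\prod_{i\in I}(1+y_im_i^{(\iota)})\ge4^{-K},
$$
where the expectation is over the posterior.

Expand the product around the posterior means. The linear terms have expectation zero. The remaining terms are $O(h^{2s})$, and they are absent if $|I|=1$. So the two probabilities differ by at most
$$
C\max_{i\in I}|\bar m_i^{(1)}-\bar m_i^{(2)}|+Ch^{2s}\mathbf 1\{|I|\ge2\}.
$$

Bound the Kullback–Leibler divergence of each cluster by its chi-squared divergence, and sum over clusters using (11). The conditional divergence is at most
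$$
C\big(n\eta^{2K+2}+N_2h^{2s}+N_1h^{4s}\big). \tag{14}
$$
By (7), (12) and (13), its expectation tends to zero. Pinsker's inequality and the bound on large clusters show that the total variation distance between the two mixtures tends to zero.

The target is constant under each prior, and the two targets are at distance at least $\theta/2$. By the triangle inequality, the two Bayes risks of any estimator sum to at least $(\theta/2)\{1-o(1)\}$. Therefore
$$
R_n(\mathcal T)\ge c\theta=c\,n^{-\alpha-2(s+2)/K}.
$$
Since $K$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 4.** If $D\le2s$, combine Theorem 1 with the bound $cn^{-1/2}$. If $D>2s$, all three terms defining $\alpha$ are below $1/2$. This proves (a).

The second term is at most $s/D$ exactly when $D\le4s$, and the third exactly when $d\le2s$. In case (b) we thus have $\alpha=s/D$, which matches Theorem 1. The ratio follows from Theorem 2 with $\varepsilon=0$, since
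$$
\frac{s+1}{D+2}-\frac sD=\frac{D-2s}{D(D+2)}.\qquad∎
$$

**Proof of Proposition 2.** Put $\varepsilon=c\,n^{-(2s-d)/(uD)}$, with $c$ small enough that $(1-\varepsilon)\widetilde T+\varepsilon T^{(\iota)}\in\mathcal T_n$ for $\iota=1,2$. Repeat the proof of Theorem 3 with these two maps and $\alpha=s/D$. Since $2s-d<u$, we have $h/\varepsilon\to0$.

Choose $N\asymp\varepsilon^{-u}$ values of $\widetilde T$ separated by a large multiple of $\varepsilon$. Choose $J\asymp(\varepsilon/h)^u$ values of each $T^{(\iota)}$ separated by $h/\varepsilon$. By the range condition, all combinations can be realized by objects. These form $N$ disjoint $J\times J$ tables. The first map takes $h$-separated values on the $NJ$ rows, and the second does so on the $NJ$ columns.

Each row and each column still has probability of order $h^u$, so only the cycle count changes. A cycle lies in one table, and (13) becomes $EN_2\le CNh^{-d}(nh^D)^2$. Its contribution to the expectation of (14) is at most
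$$
C\varepsilon^{-u}h^{2s-d}\eta^2\le C\eta^2\to0.
$$
The rest of the proof is unchanged. ∎
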